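# Classification of Multivariate Hawkes Process paths without sparsity of the network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the classification of paths of $M$-dimensional linear Hawkes processes from labeled paths observed on a fixed time interval. When each adjacency matrix has at most $s$ nonzero entries, Denis, Dion-Blanc, Lacoste and Sansonnet (2024) obtain the excess risk $\sqrt{(M+s)\log(nM)/n}$ under incoherence, eigenvalue and minimum signal conditions. We remove these three conditions and construct a polynomial-time classifier whose excess risk is at most a constant times
$$\min\left\{\sqrt{\frac{M+s\log(nM)}{n}},\ \sqrt{\frac{(r+\min(s,M))\log(nM)}{n}},\ \Big(\frac{r\log(nM)}{n}\Big)^{1/4}\right\},$$
where $r$ is the number of parameters that differ between two classes. The networks may therefore be complete graphs, and $M$ may be almost exponential in $n$. We also prove lower bounds. For sparse networks in polynomial dimension, the first term is the minimax rate. For dense networks with $M\ge n^{1+\alpha}$, consistent classification is possible if and only if $r\log M=o(n)$, and the third term is the minimax rate for the class probabilities.

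**Keywords** Multivariate Hawkes process · Classification · High dimension · Sparse differences · Minimax rate

## 1 Introduction

In a Multivariate Hawkes Process (MHP), events at one node of a network raise the rate of events at other nodes. We consider $K$ classes of MHP, each with its own baselines and adjacency matrix. The goal is to predict the class of a new path from independent labeled paths on $[0,T]$. The horizon $T$ is fixed, while the sample size and the number $M$ of nodes may both be large.

Each class has $M+M^2$ parameters, and the usual remedy is to assume that its network is sparse. However, the classes may share a large, dense network and differ in only a few places. We show that this is enough for classification, even when the law of each class cannot be estimated.

**Related works.** Denis et al. (2022) treat the classification of univariate Hawkes paths. The closest work is Denis et al. (2024), cited below as [DDLS]. Its ERMLR algorithm, implemented in Lacoste (2025), estimates the supports by a Lasso and then minimizes a non-convex empirical risk. Theorem 1 of [DDLS] proves support recovery under mutual incoherence (MI), minimum eigenvalue (ME) and minimum signal (MS) conditions. Theorem 2 uses it to obtain the rate $\sqrt{(M+s)\log(nM)/n}$. We know of no better upper bound, and of no lower bound, for this classification problem.

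Penalized estimation of Hawkes networks is studied by Hansen et al. (2015), Bacry et al. (2020), Cai et al. (2024) and Baars et al. (2026). Mossel and Sridhar (2026) and Linkerhägner et al. (2026) study the recovery of a sparse network from one long path. For Gaussian vectors, sparsity of the difference between two populations is exploited by Zhao et al. (2014), Jiang et al. (2018) and Cai and Zhang (2021). In the Hawkes model, the common parameters do not cancel in the likelihood ratio, and this is the main difficulty.

Several of our tools are borrowed. Minimizing an $\ell_1$-norm under moment constraints is the idea of the Dantzig selector (Candès and Tao, 2007). Predictable decorrelating weights appear in Deshpande et al. (2018). We build ours by approachability (Blackwell, 1956), with the hyperbolic cosine potential of Spencer (1977). The refitting step uses exponentiated gradients (Kivinen and Warmuth, 1997), with a second-order bound in the style of Cesa-Bianchi et al. (2007), and the usual bias-variance analysis of stochastic gradient descent (Bach and Moulines, 2013). The last steps are pairwise coupling (Wu et al., 2004) and minimum distance selection (Devroye and Lugosi, 2001).

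**Main contributions.**

- Theorem 2, our main result, gives the rate displayed in the abstract, without knowledge of $r$ or $s$. It is never worse in order than the rate of [DDLS]. It needs none of (MI), (ME), (MS), stability, or $M=o(n)$.
- Theorem 3 gives minimax lower bounds. Corollary 1 lists the regimes in which they match.
- As an ingredient, Theorem 1 recovers the supports at signal level $\sqrt{\log(nM)/n}$, whatever the degrees.

**Outline of the paper.** Section 2 presents the model, Section 3 the algorithm and Section 4 the results. Section 5 concerns computation, and Section 6 states what remains open. The proofs are in the appendices.

**Notations.** We write $[M]=\{1,\dots,M\}$ and
$$\Lambda=\log(nM),\qquad n,M\ge2.$$
Vectors $q\in\mathbb R^{M+1}$ are indexed from $0$, and $\bar q=(q_1,\dots,q_M)$. Likewise, $\bar Q$ is the matrix $Q$ without its column $0$. The canonical basis is $(\mathbf e_l)$. Vector norms are $|\cdot|_p$, and $|\cdot|_0$ counts nonzero entries. Norms of random variables are $\|\cdot\|_p$. The operator and Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. Integrals without limits are over $[0,T]$, and $\sigma(x)=1/(1+e^{-x})$.

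Positive constants $c,C$ may change from line to line. They depend only on $K,p_0,\mu_0,B,h,T$ below, and on the order of a moment when one is involved. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ when also $y\lesssim x$.

## 2 General framework

### 2.1 Formal definitions and notation

Let $N=(N_1,\dots,N_M)$ be a counting process on $[0,T]$ started from an empty history. For a known kernel $h$, set
$$H_0(t)=1,\qquad H_l(t)=\int_{[0,t)}h(t-u)\,dN_l(u),\quad l\in[M].$$
The label $Y\in[K]$, $K\ge2$, has law $(p_k)$. Given $Y=k$, the intensity of $N_j$ is
$$\lambda_{kj}(t)=\theta_{kj}\cdot H(t),\qquad \theta_{kj}=(\mu_{kj},a_{kj1},\dots,a_{kjM}).$$
The matrix with rows $\theta_{kj}$ is $\theta_k$. The adjacency matrix is $A_k=\bar\theta_k$, with support $S_k$. We write $\mathbb P_k,\mathbb E_k$ for class $k$, and
$$\nu_k(t)=\mathbb E_kH(t),\qquad G_k=\mathbb E_k\int HH^\top dt,\qquad \|q\|_{(k)}^2=q^\top G_kq.$$
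The risk of a classifier $g$ is $\mathcal R(g)=\mathbb P(g(N)\ne Y)$.

### 2.2 Assumptions

Fix $0<p_0<1/K$ and $0<\mu_0<B$.

**Assumption 1.** $\min_kp_k\ge p_0$.

**Assumption 2.** The kernel $h$ is nonnegative and bounded, and $\int_0^Th>0$.

**Assumption 3.** For all $k,j$, we have $\|A_k\|_{\rm op}\le B$ and
$$\theta_{kj}\in\Theta:=\{\theta\in\mathbb R_+^{M+1}:\ \theta_0\ge\mu_0,\ |\theta|_1\le B\}.$$

For integers $1\le r\le M+M^2$ and $1\le s\le M^2$, let $\mathcal P(r,s)$ be the set of models satisfying these assumptions and
$$\max_{k,k'}|\theta_k-\theta_{k'}|_0\le r,\qquad \max_k|S_k|\le s.$$
The values $r=M+M^2$ and $s=M^2$ impose no restriction.

**Remark 1.** If $\int_0^Th=0$, the interactions have no effect on the data. Apart from this case, Assumptions 1–4 of [DDLS] imply ours. Their bound on $\|A_k\|_F$ bounds $\|A_k\|_{\rm op}$. Their exponential moment condition bounds the row sums, because $\mathbb E_kN_j(T)\ge\mu_0|\bar\theta_{kj}|_1\int_0^T\!\int_0^th(u)\,du\,dt$.

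### 2.3 Bayes rule

By the likelihood formula for point processes ([DDLS], Proposition 1), the probability $\pi_k^*(N)=\mathbb P(Y=k\mid N)$ is proportional to $p_ke^{F_k}$, where
$$F_k=\sum_j\int\log\lambda_{kj}\,dN_j-\sum_j\int\lambda_{kj}\,dt.\tag{1}$$
The Bayes rule is $g^*=\arg\max_k\pi_k^*$. If $g=\arg\max_k\pi_k$, then $\mathcal R(g)-\mathcal R(g^*)\le\mathbb E|\pi(N)-\pi^*(N)|_1$.

We rewrite the log-odds $L_{kk'}=\log(\pi_k^*/\pi_{k'}^*)$ so as to isolate the difference between the classes. The functions
$$\varphi(x,x')=\int_0^1\frac{du}{ux+(1-u)x'},\qquad \chi(x,x')=\int_0^1\frac{(1-u)\,du}{ux+(1-u)x'}$$
are bounded and Lipschitz on $[\mu_0,\infty)^2$. They satisfy $\log(x/x')=(x-x')\varphi$ and $x\log(x/x')-(x-x')=(x-x')^2\chi$. Put
$$\delta=\theta_k-\theta_{k'},\qquad d_j=\delta_j\cdot H,\qquad w_j=d_j\,\varphi(\lambda_{kj},\lambda_{k'j}).$$
Then
$$L_{kk'}=\log\frac{p_k}{p_{k'}}+\sum_j\int w_j\,(dN_j-\theta_{kj}\cdot H\,dt)+\sum_j\int d_j^2\,\chi(\lambda_{kj},\lambda_{k'j})\,dt.\tag{2}$$
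Rough estimates of the intensities suffice inside $\varphi$ and $\chi$. In the compensator $\sum_jw_j\,\theta_{kj}\cdot H$, the errors of different rows can add up, so we refit this term separately.

## 3 Classification algorithm

As in [DDLS], the data are two independent samples $\mathcal D^{(1)},\mathcal D^{(2)}$ of size $n$. Let $n_k$ be the number of labels $k$ in $\mathcal D^{(1)}$, and set
$$\hat p_k=n_k/n,\qquad m=\lfloor\min_kn_k/3\rfloor,\qquad \tau=\sqrt{\Lambda/m}.$$
From $\mathcal D^{(1)}$, take three disjoint blocks of $m$ paths in each class. They yield four estimators of $\pi^*$, and $\mathcal D^{(2)}$ selects one. An estimator whose construction is undefined is set to the uniform distribution.

### 3.1 Estimation of the active sets

**Targets.** Split block 1 of class $k$ into $\lceil32\Lambda\rceil$ groups of equal size. Let $\hat G_k$ be the entrywise median of the group averages of $\int HH^\top dt$. The set $\mathcal V$ of targets consists of the vectors
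$$2^{-a}\mathbf e_l\quad(l\in[M]),\qquad 2^{-a}\hat G_{k'}\mathbf e_l\quad(k'\in[K],\ 0\le l\le M),$$
for integers $0\le a\le\log_2n$.

**Weights.** Fix $k$ and $v\in\mathcal V$. Starting from $I_0=0\in\mathbb R^{M+1}$, go through the paths $i=1,\dots,m$ of block 2 of class $k$ and set
$$z_i^v(t)=\operatorname{sign}\big(\sinh(\tau I_{i-1})\cdot H^{(i)}(t)\big),\qquad I_i=I_{i-1}+v-\int z_i^vH^{(i)}dt,\tag{3}$$
where $\sinh$ acts on each coordinate. These bounded predictable weights steer the average of $\int z_i^vH^{(i)}dt$ towards $v$.

**Confidence polytopes.** With $\mathsf N_{kj}=m^{-1}\sum_iN_j^{(i)}(T)$, define
$$\mathcal C_{kj}=\Big\{\theta\in\Theta:\ \max_{v\in\mathcal V}\Big|\frac1m\sum_{i=1}^m\int z_i^v\,\big(dN_j^{(i)}-\theta\cdot H^{(i)}dt\big)\Big|\le\tau(4+\mathsf N_{kj})\Big\}.$$
Let $\hat\theta_{kj}$ minimize $|\bar\theta|_1$ over $\mathcal C_{kj}$, and put
$$\hat S_k=\{(j,l)\in[M]^2:\ \min_{\theta\in\mathcal C_{kj}}\theta_l>0\}.$$
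For a pair $k<k'$, set $\hat\delta_j=0$ if $\mathcal C_{kj}\cap\mathcal C_{k'j}\ne\emptyset$. Otherwise, let $\hat\delta_j$ minimize $|\bar q|_1$ over $q\in\mathcal C_{kj}-\mathcal C_{k'j}$. Write $\hat d_j=\hat\delta_j\cdot H$ and $\hat J=\{j:\hat\delta_j\ne0\}$.

### 3.2 Classifier with refitting step

Fix $k<k'$. Given estimated intensities $\hat\lambda_{kj},\hat\lambda_{k'j}\ge\mu_0$ and a matrix $\beta$, put $\hat w_j=\hat d_j\varphi(\hat\lambda_{kj},\hat\lambda_{k'j})$ and
$$\hat L_{kk'}=\log\frac{\hat p_k}{\hat p_{k'}}+\sum_{j\in\hat J}\int\hat w_j\,(dN_j-\beta_j\cdot H\,dt)+\sum_{j\in\hat J}\int\hat d_j^2\,\chi(\hat\lambda_{kj},\hat\lambda_{k'j})\,dt.\tag{4}$$
We use three versions of (4). In each, $y$ ranges over $\{k,k'\}$.

**Version 1 (sparse networks).** Take $\hat\lambda_{yj}=\hat\theta_{yj}\cdot H$ and $\beta=\hat\theta_k$.

**Version 2 (moderate dimension).** Let $\tilde H=(\sqrt M,H_1,\dots,H_M)$, and let $\kappa$ be the constant fixed in Lemma C.1. On a block of $m$ paths, start from $\gamma_j^{(0)}=0$ and iterate
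$$\gamma_j^{(i)}=\gamma_j^{(i-1)}+\kappa\tau^2\int\tilde H^{(i)}\big(dN_j^{(i)}-\gamma_j^{(i-1)}\cdot\tilde H^{(i)}dt\big).\tag{5}$$
The run on block 1 of class $y$ defines $\hat\lambda_{yj}=\max(\mu_0,\gamma_j^{(m)}\cdot\tilde H)$. The run on block 3 of class $k$ defines $\beta$ through $\beta_j\cdot H=\gamma_j^{(m)}\cdot\tilde H$.

**Version 3 (large dense networks).** Take $\hat\lambda_{yj}=\hat\theta_{yj}\cdot H$, and add a feature $H_{M+1}=0$. For each $j\in\hat J$, maintain a probability vector $q_j$ on $\{0,\dots,M+1\}$, initially uniform. In round $i=1,\dots,m$, set $\beta_{jl}^{(i)}=Bq_{jl}$ for $l\le M$. On the $i$-th path of block 3 of each class $y$, compute
$$\zeta^{-1}=1+\sum_j\hat w_j^2\Big(1+\sum_{l=0}^M(\beta_{jl}^{(i)}+\hat\theta_{kjl})H_l^2\Big),$$
$$d\Xi=\sum_j\hat w_j\big[(\beta_j^{(i)}\cdot H-\mathbf 1_{y=k'}\hat d_j)\,dt-dN_j\big].$$
Let $g_{jl}$ be the sum over the two paths of $\int\zeta\hat w_jH_l\,d\Xi$. With $\eta=\tau|\hat J|^{1/2}$, multiply $q_{jl}$ by $1-\eta g_{jl}+\eta^2g_{jl}^2$ and normalize. The output is $\beta=m^{-1}\sum_i\beta^{(i)}$.

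**From log-odds to probabilities.** For Version $a\in\{1,2,3\}$, let $\pi^{(a)}(N)$ minimize over the simplex
$$\Phi(\pi)=\sum_{k<k'}\big|\pi_k-(\pi_k+\pi_{k'})\,\sigma(\hat L_{kk'})\big|.$$
The fourth estimator $\pi^{(0)}$ plugs $\hat p$ and $\check\theta$ into (1). Here $\check\theta_{kj}=\hat\theta_{kj}$, except that in rows where $\hat\theta_{kj}$ has no interaction, the baseline is replaced by $\max(\mu_0,\mathsf N_{kj}/T)$.

**Selection.** On $\mathcal D^{(2)}$, compute
$$\mathsf T(a)=\max_{b,b'}\Big|\frac1n\sum_{i=1}^n\operatorname{sign}\big(\pi^{(b)}-\pi^{(b')}\big)(N^{(i)})\cdot\big(\pi^{(a)}(N^{(i)})-\mathbf e_{Y^{(i)}}\big)\Big|.$$
Let $\hat\pi$ be the candidate that minimizes $\mathsf T$. The classifier is $\hat g=\arg\max_k\hat\pi_k$.

## 4 Theoretical results

### 4.1 Support recovery for classification

**Theorem 1.** *Grant Assumptions 1–3, and let $n\ge C\Lambda$. With probability at least $1-C/n$, for every $k$:*

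1. $\max_{j,l\in[M]}|\hat\theta_{kjl}-a_{kjl}|\le C\sqrt{\Lambda/n}$;
2. $\{(j,l):a_{kjl}>C\sqrt{\Lambda/n}\}\subset\hat S_k\subset S_k$.

For the interaction coefficients, Theorem 1 of [DDLS] has error and signal level of order $\max_j|\theta_{kj}|_0^{1/2}\Lambda^4/\sqrt n$, under (MI) and (ME). Here both conditions and the degree factor disappear, and $\Lambda^4$ becomes $\Lambda^{1/2}$. We make no sup-norm claim for the baselines. The next theorem does not require exact recovery, so it needs no minimum signal.

### 4.2 Rate of convergence of the classifier

**Theorem 2.** *For all $n,M\ge2$, all $r,s$, and every model in $\mathcal P(r,s)$,*
$$\mathbb E[\mathcal R(\hat g)-\mathcal R(g^*)]\le\mathbb E|\hat\pi(N)-\pi^*(N)|_1\le C\psi,$$
*where*
$$\psi=\min\left\{\sqrt{\frac{M+s\Lambda}n},\ \sqrt{\frac{(r+\min(s,M))\Lambda}n},\ \Big(\frac{r\Lambda}n\Big)^{1/4}\right\}.$$

The first term already improves Theorem 2 of [DDLS], by removing three assumptions and the logarithm attached to $M$.

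The second term can remove either $M$ or $s$ from the rate. If the classes have equal baselines, as in the simulations of [DDLS], one can take $r\le2s$, and the rate is $\sqrt{s\Lambda/n}$. For arbitrary dense networks it is $\sqrt{(M+r)\Lambda/n}$.

The third term removes both. It tends to zero whenever $r\Lambda=o(n)$, whereas the bound of [DDLS] requires $(M+s)\Lambda=o(n)$.

**Remark 2.** The constants $\mu_0,B,\kappa$ need not be known. Build the candidates for all $(\mu_0,B,\kappa)=(2^{-a},2^a,2^b)$ with integers $1\le a,b\le\log_2n$, and select among all of them. For $n\ge C$, the grid contains valid values of constant size. By (13) below, Theorem 2 still holds.

### 4.3 Lower bounds

Let $\mathfrak R(r,s)$ be the minimax expected excess risk over $\mathcal P(r,s)$. Let $\mathfrak L(r,s)\ge\mathfrak R(r,s)$ be the minimax value of $\mathbb E|\hat\pi(N)-\pi^*(N)|_1$. Both are taken over all procedures based on the $2n$ observations.

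**Theorem 3.** *Let $M\ge C$, and put $r_0=\min(r,M)$, $r_1=\min(r,s)$ and $r_2=\min(M,\lceil\sqrt{r_0n/\Lambda}\rceil)$. Then:*

1. $\mathfrak R(r,s)^2\ge c\min\{1,\ [r_0\log(eM/r_0)+r_1\log(eM^2/r_1)]/n\}$.
2. $\mathfrak L(r,M^2)^2\ge c\min\{1,\ r_2\log(eM/r_2)/n\}$.
3. *If $h$ vanishes on $[T_0,T]$ for some $T_0<T$, then for $r=1$ the bound in part 2 also holds for $\mathfrak R(1,M^2)^2$.*

The models used in part 1 have $A_k^2=0$, small $\|A_k\|_F$, and baselines close to $\mu_0$. They satisfy Assumptions 1–5 of [DDLS].

**Corollary 1.** *Let $M\ge C$ and $\alpha>0$. Constants may depend on $\alpha$, and all rates are truncated at $1$.*

- *(a) If $n\le M^{1/\alpha}$ and $s\le M^{2-\alpha}$, then $\mathfrak R(M+M^2,s)\asymp\sqrt{(M+s\log M)/n}$.*
- *(b) If $n\le M^{1/\alpha}$ and $M\le r\le M^{2-\alpha}$, then $\mathfrak R(r,M^2)\asymp\sqrt{r\log M/n}$.*
- *(c) If $M\ge n^{1+\alpha}$, then $\mathfrak L(r,M^2)\asymp(r\log M/n)^{1/4}$, and $\mathfrak R(r,M^2)\to0$ if and only if $r\log M/n\to0$. For the kernels of part 3, $\mathfrak R(1,M^2)\asymp(\log M/n)^{1/4}$.*
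- *(d) For all $n$ and $r$, $\mathfrak L(r,M^2)$ is within a factor $C\sqrt\Lambda$ of $\min\{\sqrt{(r+M)\Lambda/n},(r\Lambda/n)^{1/4}\}$.*

*Proof.* In (a) and (b), $\log(eM^2/r_1)\asymp\log M\asymp\Lambda$. In (c), if $r\le\max(1,n/\Lambda)$, then $r_0=r$ and $r_0,r_2\le n$. Hence $\log(eM/r_0)$ and $\log(eM/r_2)$ are of order $\Lambda$. Larger $r$ follow by monotonicity. For (d), use part 1 when $r\ge M$, and parts 1 and 2 when $r<M$. ∎

## 5 Implementation

The procedure solves polynomially many linear programs of polynomial size, and runs the recursions of Section 3 once through the data. Its cost is polynomial in $n$, $M$ and the number of events, if a time integral along an observed path counts as an elementary operation. It contains no non-convex minimization. We have not run numerical experiments.

## 6 Discussion

In high dimension, whether Hawkes paths can be classified consistently is decided by the number of parameters that differ between classes. For dense networks, the common part still has a cost: it changes the exponent for the class probabilities from $1/2$ to $1/4$.

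Two questions remain open. For dense networks with $r<M$, we do not determine the misclassification rate in general. Corollary 1(c) gives the consistency threshold, and gives the exact rate only for $r=1$ and kernels of short support. We also do not claim that $\psi$ is optimal jointly in $(r,s)$ when $r\ll s\ll M^2$.

## Appendix A. Technical results

In Lemmas A.1–A.3, the class $k$ is fixed and mostly omitted. We write $d\tilde N_j=dN_j-\lambda_jdt$ and take $p\ge2$.

**Lemma A.1.** *We have $\max_j\mathbb Ee^{cN_j(T)}\le C$. In particular, $\|q\cdot H(t)\|_p\lesssim|q|_1$. For predictable $f$,*
$$\Big\|\sum_l\int f_l\,d\tilde N_l\Big\|_p\lesssim\sup_t\Big(\sum_l\|f_l(t)\|_{2p}^2\Big)^{1/2}.\tag{6}$$

*Proof.* With $N_0=0$, we have $\lambda_j(t)\le C\sum_{l=0}^M\theta_{jl}(N_l(t-)+1)$. For an integer $b\ge1$, put $x^{[b]}=(x+1)\cdots(x+b)$. Then
$$(x'+1)\big((x+1)^{[b]}-x^{[b]}\big)=b(x'+1)(x+2)\cdots(x+b)\le b\big(x^{[b]}+x'^{[b]}\big).$$
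Stop the process after a fixed total number of events. The function $\phi(t)=\max_j\mathbb EN_j(t)^{[b]}$ then satisfies $\phi(t)\le b!+Cb\int_0^t\phi$, with $C$ independent of $b$. Gronwall's lemma and monotone convergence give $\mathbb EN_j(T)^b\le b!\,e^{CbT}$, hence the exponential moment.

Novikov's inequality (see Marinelli and Röckner, 2014) states that
$$\mathbb E\Big|\sum_l\int f_l\,d\tilde N_l\Big|^p\le C_p\,\mathbb E\Big(\sum_l\int f_l^2\lambda_l\,dt\Big)^{p/2}+C_p\,\mathbb E\sum_l\int|f_l|^p\lambda_l\,dt.$$
The intensities have bounded moments, so the Minkowski and Hölder inequalities give (6). ∎

Let $h_b$ be the $(b+1)$-fold convolution of $h$, and let $\Psi=\sum_{b\ge0}h_bA^b$. On $[0,T]$ we have $h_b\le\|h\|_\infty^{b+1}T^b/b!$. Thus $\sum_bB^b\sup_{[0,T]}h_b\le C$ and $\|\Psi(t)\|_{\rm op}\le C$. Solving $\bar H-\bar\nu=h*d\tilde N+A\,h*(\bar H-\bar\nu)$ gives, for each $t$ and almost surely,
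$$\bar H(t)-\bar\nu(t)=\int_0^t\Psi(t-u)\,d\tilde N(u).\tag{7}$$

**Lemma A.2.** *For $q\in\mathbb R^{M+1}$:*

1. $\|q\cdot(H(t)-\nu(t))\|_p\lesssim|\bar q|_2\lesssim\mathbb E\int|q\cdot H|\,dt\lesssim\|q\|_{(k)}$;
2. $\int\|q\cdot H(t)\|_p^2\,dt\lesssim\|q\|_{(k)}^2$;
3. $|q|_1\lesssim|q|_0^{1/2}\|q\|_{(k)}$.

*Proof.* The first inequality follows from (6) and (7). Put $X=q\cdot(H-\nu)$ and $f=\Psi^\top\bar q$. Since $\lambda_l\ge\mu_0$, the Itô isometry gives $\mathbb EX(t)^2\ge\mu_0\int_0^t|f|_2^2$. Moreover $h\bar q=f-A^\top(h*f)$, so Young's inequality gives
$$|\bar q|_2^2\int_0^th^2\le(1+BT\|h\|_\infty)^2\int_0^t|f|_2^2.$$
By Assumption 2, $\mathbb E\int X^2\ge c|\bar q|_2^2$. Since $\mathbb E\int X^4\lesssim|\bar q|_2^4$, Hölder's inequality gives $\mathbb E\int|X|\ge c|\bar q|_2$. Finally, $\mathbb E|X(t)|\le2\mathbb E|q\cdot H(t)|$, which proves part 1.

Part 2 follows from $\|q\cdot H(t)\|_p\lesssim|q\cdot\nu(t)|+|\bar q|_2$. Part 3 follows from part 1 and $|q_0|\lesssim\|q\|_{(k)}+|\bar q|_1$. ∎

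**Lemma A.3.** *For a deterministic matrix $Q$ with $M+1$ columns,*
$$\big\||QH(t)|_2^2-\mathbb E|QH(t)|_2^2\big\|_p\lesssim\|\bar Q\|_{\rm op}\big(|Q\nu(t)|_2+\|\bar Q\|_F\big).$$

*Proof.* Call the right side $\mathsf b$. Put $\Gamma(u)=\bar Q\Psi(t-u)$ and $X(u)=Q\nu(t)+\int_0^u\Gamma\,d\tilde N$, so that $X(t)=QH(t)$. Let $x_l(u)=|\Gamma(u)\mathbf e_l|_2^2$. Then $|x(u)|_2\le\|\Gamma\|_{\rm op}\|\Gamma\|_F\lesssim\mathsf b$. Itô's formula gives
$$|X(t)|_2^2=|X(0)|_2^2+\int_0^t\big(2\Gamma(u)^\top X(u-)+x(u)\big)\cdot d\tilde N(u)+\int_0^tx(u)\cdot\lambda(u)\,du.$$
The centered part of $x\cdot\lambda$ is $(A^\top x)\cdot(\bar H-\bar\nu)$. By Lemma A.2, its $L^p$ norm is at most $C\mathsf b$. Next,
$$\Gamma(u)^\top X(u-)=\Gamma(u)^\top Q\nu(t)+\sum_{b\ge0}\Gamma(u)^\top\bar QA^b\int_{[0,u)}h_b(t-v)\,d\tilde N(v).$$
Applying (6) to each coordinate of each term yields
$$\Big(\sum_l\big\|(\Gamma(u)^\top X(u-))_l\big\|_{2p}^2\Big)^{1/2}\lesssim|\Gamma^\top Q\nu(t)|_2+\sum_b\|\Gamma^\top\bar QA^b\|_F\sup_{[0,T]}h_b\lesssim\mathsf b.$$
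One more application of (6) bounds the martingale term. ∎

For two classes, define $\Delta_{kk'}^2=\sum_j\|\theta_{kj}-\theta_{k'j}\|_{(k)}^2$ and $D_{kk'}=1+\Delta_{kk'}$. Our estimation errors will grow with $D_{kk'}$. The next lemma shows that the separation of the classes compensates for this growth.

**Lemma A.4.** *We have $\sup_t|\nu_k(t)-\nu_{k'}(t)|_2\lesssim\Delta_{kk'}$ and $D_{kk'}\asymp D_{k'k}$. For $k\ne k'$, $y\in\{k,k'\}$ and any statistic $\hat L$, under $\mathbb P_y$,*
$$\mathbb E_y|\sigma(\hat L)-\sigma(L_{kk'})|\lesssim D_{kk'}^{-2}\,\|\hat L-L_{kk'}\|_{3/2}.$$

*Proof.* Write $\Delta=\Delta_{kk'}$ and $L=L_{kk'}$. By Jensen's inequality and Lemma A.2, $\int|\delta\nu_k|_2^2+\|\bar\delta\|_F^2\lesssim\Delta^2$. Subtracting the equations $\bar\nu_y=h*(\theta_y\nu_y)$ gives $\bar\nu_k-\bar\nu_{k'}=\Psi_{k'}*(\delta\nu_k)$, which proves the first claim. Since $\|\bar\delta\|_{\rm op}\le2B$, it follows that
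$$\Delta_{k'k}^2\lesssim\|\bar\delta\|_F^2+\int|\delta\nu_{k'}|_2^2\lesssim\Delta^2.$$
This proves the second claim. By symmetry, we may take $y=k$ in the third.

Separating the cases $|x|\le|L|/2$ and $|x|>|L|/2$ gives $|\sigma(L+x)-\sigma(L)|\le3|x|/(1+|L|)$. By Hölder's inequality, it suffices to show that $\|(1+|L|)^{-1}\|_3\lesssim\Delta^{-2}$ when $\Delta\ge1$. Set
$$\mathcal Q=\sum_j\int d_j^2,\qquad V=\sum_j\int d_j^2(\lambda_{kj}+\lambda_{k'j}),\qquad \mathcal H=\frac12\sum_j\int\big(\sqrt{\lambda_{kj}}-\sqrt{\lambda_{k'j}}\big)^2.$$
The Cauchy–Schwarz inequality gives $\mathcal H\ge\mathcal Q^2/(4V)$. We have $\mathbb E_k\mathcal Q=\Delta^2$. Lemma A.3 gives $\|\mathcal Q-\Delta^2\|_6\lesssim\Delta$, and Lemma A.2 gives $\|V\|_6\lesssim\Delta^2$. Outside an event of probability $C\Delta^{-6}$, we therefore have
$$\mathcal H\ge\Delta^4/(16V)\ge\Delta.$$
The variable $\exp(\mathcal H-(F_k-F_{k'})/2)$ is the stochastic exponential of $\sum_j\int(\sqrt{\lambda_{k'j}/\lambda_{kj}}-1)\,d\tilde N_j$. Its mean is at most $1$, so $\mathbb P_k(L<\mathcal H,\ \mathcal H\ge\Delta)\lesssim e^{-\Delta/2}$. Thus $L\ge\Delta^4/(16V)$ outside an event of probability $C\Delta^{-6}$, and
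$$\|(1+|L|)^{-1}\|_3\lesssim\Delta^{-2}+\Delta^{-4}\|V\|_3\lesssim\Delta^{-2}.\qquad∎$$

Finally, let $\mathbb P'$ be a Hawkes law with nonnegative parameters $\theta'$ and baselines at least $\mu_0$. From (1) and $x\log(x/x')-x+x'\le(x-x')^2/x'$, we get
$$\mathrm{KL}(\mathbb P_k,\mathbb P')\le\mu_0^{-1}\sum_j\|\theta_{kj}-\theta_j'\|_{(k)}^2.\tag{8}$$

## Appendix B. Proofs for support recovery

**Proposition B.1.** *Let $n\ge C\Lambda$. There is an event $\Omega$ of probability at least $1-C/n$, determined by the labels of $\mathcal D^{(1)}$ and blocks 1 and 2, with the following properties. On $\Omega$, $\min_k\hat p_k\ge p_0/2$ and $\theta_{kj}\in\mathcal C_{kj}$ for all $k,j$. Moreover, for all $k,k',j$ and $\theta\in\mathcal C_{kj}$,*
$$|\bar\theta-\bar\theta_{kj}|_\infty\lesssim\tau,\qquad |G_{k'}(\theta-\theta_{kj})|_\infty\lesssim D_{kk'}\tau.\tag{9}$$

On $\Omega$ we have $\tau\asymp\sqrt{\Lambda/n}$, so Theorem 1 follows immediately.

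*Proof.* By Hoeffding's inequality, we may condition on labels with $\min_k\hat p_k\ge p_0/2$. Then $\tau$ is as small a constant as we wish. The union bounds below involve at most $CM^2\log n$ events, so a failure probability $Ce^{-4\Lambda}$ for each is enough.

**First step: the true rows are feasible.** On each path, conditionally on the earlier ones, the stochastic exponential of $\pm\tau\int z_i^v\,d\tilde N_j^{(i)}$ has mean at most $1$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\mathbb E\exp\Big(\pm\tau\sum_i\int z_i^v\,d\tilde N_j^{(i)}-\tau^2m\mathsf N_{kj}\Big)\le1.$$
As $\tau^2m=\Lambda$, the row $\theta_{kj}$ violates a given constraint with probability at most $2e^{-4\Lambda}$. Also, $\mathsf N_{kj}\le C$ with probability at least $1-e^{-m}$, by Lemma A.1.

**Second step: admissible targets are reached.** The entries of $\int HH^\top dt$ have bounded variance. The Chebyshev and Hoeffding inequalities show that each entry of $\hat G_{k'}-G_{k'}$ is at most $C\tau$ in absolute value, with probability at least $1-e^{-4\Lambda}$. Condition on block 1 and assume these bounds. Then $|v|_\infty\le C$ on $\mathcal V$.

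Call $v$ admissible for class $k$ if
$$q\cdot v\le\mathbb E_k\int|q\cdot H|\,dt+C\tau|q|_1\quad\text{for all }q.$$
For such a $v$, put $P_i=\sum_l\cosh(\tau I_{i,l})$ and $q=\sinh(\tau I_{i-1})$, so that $|q|_1\le P_{i-1}$. We have
$$\cosh(x+x')\le\cosh x+x'\sinh x+x'^2e^{|x'|}\cosh x.$$
Together with (3) and Lemma A.1, this gives
$$\mathbb E[P_i\mid\text{past}]\le(1+C\tau^2)P_{i-1}+\tau\Big(q\cdot v-\mathbb E_k\int|q\cdot H|\,dt\Big)\le(1+C'\tau^2)P_{i-1}.$$
Hence $\mathbb EP_m\le(M+1)e^{C'\Lambda}$. By Markov's inequality, $|I_m|_\infty/m\lesssim\Lambda/(\tau m)=\tau$ with probability at least $1-e^{-4\Lambda}$.

Now subtract the constraints satisfied by $\theta\in\mathcal C_{kj}$ and by $\theta_{kj}$. This gives $|(\theta-\theta_{kj})\cdot(v-I_m/m)|\lesssim\tau$. Since $|\theta-\theta_{kj}|_1\le2B$, every admissible target satisfies
$$|(\theta-\theta_{kj})\cdot v|\lesssim\tau.$$

**Third step: the required targets are admissible.** By Lemmas A.2 and A.4, $|q_l|\le C_1\mathbb E_k\int|q\cdot H|$ for $l\ge1$. For $l\ge0$, the same lemmas give
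$$q\cdot G_{k'}\mathbf e_l\le C\int\big(|q\cdot\nu_{k'}|+|\bar q|_2\big)dt\le C\int|q\cdot\nu_k|\,dt+CD_{kk'}|\bar q|_2\le C_1D_{kk'}\,\mathbb E_k\int|q\cdot H|\,dt.$$
Take the least $a\ge0$ with $2^a\ge C_1$ in the first case, and with $2^a\ge C_1D_{kk'}$ in the second. If $2^a\le n$, the corresponding target is admissible, and (9) follows. Otherwise the relevant right side of (9) is bounded below by a constant, while the left side is bounded above by a constant. ∎

Fix $k<k'$. Write $D=D_{kk'}$, $r_j=|\delta_j|_0$, $s_{yj}=|\bar\theta_{yj}|_0$ and $e_{yj}=\hat\theta_{yj}-\theta_{yj}$. In this appendix and the next, $r_j$ always has this meaning.

**Lemma B.2.** *On $\Omega$, $\hat J\subset J:=\{j:r_j\ge1\}$. For $y,y'\in\{k,k'\}$,*
$$|e_{yj}|_1\lesssim\min\{1,(1+s_{yj})\tau\},\qquad \|e_{yj}\|_{(y')}^2\lesssim D_{yy'}\tau|e_{yj}|_1,\qquad \sum_j\|\hat\delta_j-\delta_j\|_{(y)}^2\lesssim D^2r\tau^2.$$

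*Proof.* We use three elementary facts:

- If $|x'|_1\le|x|_1$, then $|x'-x|_1\le2|x|_0|x'-x|_\infty$.
- Row $0$ of $G_y$ gives $|q_0|\lesssim|G_yq|_\infty+|\bar q|_1$.
- We have $\|q\|_{(y)}^2\le|q|_1|G_yq|_\infty$.

The true rows are feasible, so these facts and (9) give the claims on $e_{yj}$.

If $r_j=0$, the two polytopes intersect and $\hat\delta_j=0$. In every case, $\hat\delta_j$ minimizes $|\bar q|_1$ over $\mathcal C_{kj}-\mathcal C_{k'j}$, a set that contains $\delta_j$. By (9), $f=\hat\delta_j-\delta_j$ satisfies $|\bar f|_\infty\lesssim\tau$ and $|G_yf|_\infty\lesssim D\tau$. For $r_j\ge1$, we obtain $|f|_1\lesssim Dr_j\tau$ and $\|f\|_{(y)}^2\lesssim D^2r_j\tau^2$. ∎

## Appendix C. Proofs for the rate of convergence

### C.1 The two refitting steps

**Lemma C.1.** *There is a constant $\kappa$ such that, if $M\tau^2\le c$, the output $\beta$ of (5) on a block of class $y$ satisfies*
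$$\mathbb E\Big(\sum_jx_j(\beta_j-\theta_{yj})\cdot(1,z)\Big)^2\lesssim\tau^2|x|_2^2(M+|z|_2^2)$$
*for all fixed $x,z\in\mathbb R^M$. Any larger constant $\kappa$ also works.*

*Proof.* Put $\eta=\kappa\tau^2$, $W_i=\int\tilde H^{(i)}\tilde H^{(i)\top}dt$ and $W=\mathbb EW_i$. For $q'=(\sqrt Mq_0,\bar q)$, we have $q^\top Wq=\|q'\|_{(y)}^2$. Lemma A.2 gives $|\bar q|_2\lesssim\|q'\|_{(y)}$ and $\sqrt M|q_0|\lesssim\sqrt M\|q'\|_{(y)}$. Hence $W\succeq c\,\mathrm{Id}$. The same lemma gives
$$\mathbb E|W_iq|_2^2\le T\,\mathbb E\int|\tilde H|_2^2(q\cdot\tilde H)^2dt\lesssim M\,q^\top Wq.$$
For $\eta M$ small, it follows that $\mathbb E(\mathrm{Id}-\eta W_i)^2\preceq\mathrm{Id}-\eta W$.

Let $\gamma_j=(\mu_{yj}/\sqrt M,\bar\theta_{yj})$ and $X_i=\sum_jx_j(\gamma_j^{(i)}-\gamma_j)$. Then
$$X_i=(\mathrm{Id}-\eta W_i)X_{i-1}+\eta Z_i,\qquad Z_i=\sum_jx_j\int\tilde H^{(i)}d\tilde N_j^{(i)}.$$
The martingales $\tilde N_j$ are orthogonal, so $\mathbb EZ_i=0$ and $\mathbb EZ_iZ_i^\top\preceq C_2|x|_2^2W$, by Lemma A.2.

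Split $X_i=X_i'+X_i''$, where $X'$ starts at $X_0$ and has no $Z_i$ term, and $X''$ starts at $0$. For $\kappa$ large,
$$\mathbb E|X_m'|_2^2\le e^{-c\kappa\Lambda}MB^2|x|_2^2\le B^2|x|_2^2/n.$$
The variable $X_{i-1}''$ is centered and independent of $(W_i,Z_i)$, so the cross terms in the covariance of $X_i''$ vanish. Induction gives
$$\mathbb EX_i''X_i''^\top\preceq C_2\eta|x|_2^2(\mathrm{Id}-\eta W)+C_2\eta^2|x|_2^2W=C_2\eta|x|_2^2\,\mathrm{Id}.$$
The sum in the statement equals $X_m\cdot(\sqrt M,z)$, and the result follows. ∎

For any version of (4), define the compensator error
$$\rho_\beta(t)=\sum_j\hat w_j(t)\,(\beta_j-\theta_{kj})\cdot H(t).$$
We have $|\hat w_j|\lesssim|\hat d_j|$. On $\Omega$, if $r\tau^2\le1$, Lemmas A.2 and B.2 give, under $\mathbb P_k$ and under $\mathbb P_{k'}$,
$$\sum_j\int\big(\|d_j(t)\|_p^2+\|\hat d_j(t)\|_p^2\big)dt\lesssim D^2.\tag{10}$$
From here on, $\|\cdot\|_p$ and $\mathbb E_y$ concern a new path of class $y$, and an outer $\mathbb E$ concerns the training data.

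**Lemma C.2.** *Assume $r\tau^2\le c$. On $\Omega$, conditionally on the labels and blocks 1 and 2, Version 3 satisfies, for $y\in\{k,k'\}$,*
$$\mathbb E\Big\|\int\rho_\beta\,dt\Big\|_{3/2}\lesssim D^2(r\tau^2)^{1/4}.$$

*Proof.* We may assume $\hat J\ne\emptyset$. Let $q_j^*$ be the probability vector with $Bq_{jl}^*=\theta_{kjl}$ for $l\le M$.

**First step: a pathwise inequality.** For every real $x$,
$$x-x^2\le\log(1+x+x^2)\le x+x^2.$$
The logarithm of the normalizing factor of row $j$ in a round is at most $\sum_lq_{jl}(-\eta g_{jl}+\eta^2g_{jl}^2)$. Each final weight is at most $1$. Averaging the logarithms of the final weights under $q_j^*$ and summing over $j$ gives
$$\eta\sum_i\sum_jg_j^{(i)}\cdot(q_j^{(i)}-q_j^*)\le|\hat J|\log(M+2)+\eta^2\sum_i\sum_{j,l}(q_{jl}^{(i)}+q_{jl}^*)(g_{jl}^{(i)})^2.\tag{11}$$

**Second step: the drift.** Condition on the rounds before $i$. Write $\rho=\rho_{\beta^{(i)}}$ and $\mathcal E_i=\sum_y\mathbb E_y\int\zeta\rho^2dt$. Under $\mathbb P_y$,
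$$d\Xi=(\rho+\xi)\,dt-\sum_j\hat w_j\,d\tilde N_j,\qquad \xi=\mathbf 1_{y=k'}\sum_j\hat w_j(d_j-\hat d_j).$$
By the Cauchy–Schwarz inequality, $\zeta\xi^2\le\sum_j(d_j-\hat d_j)^2$. Lemma B.2 then gives
$$\mathbb E\sum_jg_j\cdot(q_j-q_j^*)=\frac1B\sum_y\mathbb E_y\int\zeta\rho(\rho+\xi)\,dt\ge\frac{\mathcal E_i}{2B}-CD^2r\tau^2.$$

**Third step: the variance.** Put
$$V=\zeta\Big(\rho^2+\xi^2+\sum_j\hat w_j^2\lambda_{yj}\Big),\qquad Z_j=\sum_l|e_{kjl}|H_l^2.$$
Since $\theta_{kjl}\le\hat\theta_{kjl}+|e_{kjl}|$, the definition of $\zeta$ gives
$$\zeta\sum_{j,l}(q_{jl}+q_{jl}^*)\hat w_j^2H_l^2\lesssim1+\max_{j\in\hat J}Z_j.$$
The Cauchy–Schwarz inequality in time and the Itô isometry yield
$$\mathbb E\sum_{j,l}(q_{jl}+q_{jl}^*)g_{jl}^2\lesssim\sum_y\mathbb E_y\int\big(1+\max_{j\in\hat J}Z_j\big)V\,dt.$$
We have $\mathbb E_yZ_j\le C$. Apply Lemma A.3 with $\bar Q=\operatorname{diag}(|e_{kjl}|^{1/2})_{l\ge1}$ and column $0$ equal to zero. By (9), it gives $\|Z_j-\mathbb E_yZ_j\|_{16}\lesssim\sqrt\tau$. Thus $\max_{j\in\hat J}Z_j\le C+Z'$, where
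$$Z'=\sum_{j\in\hat J}|Z_j-\mathbb E_yZ_j|^8,\qquad \|Z'(t)\|_2\lesssim r\tau^4.$$
By the Cauchy–Schwarz inequality again,
$$V\le\sum_{j\in\hat J}\Big[\big((\beta_j^{(i)}-\theta_{kj})\cdot H\big)^2+(d_j-\hat d_j)^2+\lambda_{yj}\Big].$$
Hence $\|V(t)\|_2\lesssim r$ and $\mathbb E_y\int Z'V\lesssim r^2\tau^4\le1$. By (10), $\mathbb E_y\int V\lesssim\mathcal E_i+D^2$. The variance term is therefore at most $C(\mathcal E_i+D^2)$.

**Fourth step: conclusion.** Take expectations in (11). Since $\eta\le\sqrt r\tau$ is small, the terms $C\eta^2\mathbb E\mathcal E_i$ can be absorbed on the left. We obtain
$$\frac1m\sum_i\mathbb E\mathcal E_i\lesssim D^2r\tau^2+\frac{|\hat J|\tau^2}\eta+\eta D^2\lesssim D^2\sqrt r\,\tau.$$
By (10), $\|\int\zeta^{-1}dt\|_3\lesssim D^2$ in each round. Hölder's inequality gives
$$\Big\|\int\rho_{\beta^{(i)}}dt\Big\|_{3/2}\le\mathcal E_i^{1/2}\Big\|\int\zeta^{-1}dt\Big\|_3^{1/2}\lesssim D\,\mathcal E_i^{1/2}.$$
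Since $\rho_\beta$ is affine in $\beta$, averaging over $i$ finishes the proof. ∎

### C.2 Proof of Theorem 2

The loss is at most $2$, and $\psi\ge\min(1,\sqrt{\Lambda/n})$. We may therefore assume $n\ge C\Lambda$, and the event $\Omega^c$ costs only $C/n$. For the same reason, when proving a given bound we may assume that it is smaller than a fixed constant. This provides the hypotheses of Lemmas C.1 and C.2 where they are used.

**First step: the plug-in candidate.** If $s_{kj}=0$, then on $\Omega$ the row $\hat\theta_{kj}$ has no interaction. Hence
$$\|\check\theta_{kj}-\theta_{kj}\|_{(k)}\lesssim|\mathsf N_{kj}-\mathbb E_kN_j(T)|.$$
If $s_{kj}\ge1$, the same bound holds with $\|e_{kj}\|_{(k)}$ added on the right. Indeed, when the baseline is replaced, $|\mathbb E_kN_j(T)-T\hat\theta_{kj0}|\le\sqrt T\|e_{kj}\|_{(k)}$. By Lemma B.2,
$$\mathbb E\,\mathbf 1_\Omega\sum_j\|\check\theta_{kj}-\theta_{kj}\|_{(k)}^2\lesssim\frac{M+s\Lambda}n.$$
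The mean $\ell_1$ distance between two posterior distributions is at most twice the $L^1$ distance between the joint laws. By (8) and Pinsker's inequality, $\pi^{(0)}$ has expected loss at most $C\sqrt{(M+s\Lambda)/n}$.

**Second step: the error of the log-odds.** Work on $\Omega$, and fix $k<k'$ and $y\in\{k,k'\}$. Put
$$U_j=|\hat d_j-d_j|+|d_j|\big(|\hat\lambda_{kj}-\lambda_{kj}|+|\hat\lambda_{k'j}-\lambda_{k'j}|\big),\qquad \mathcal U^2=\mathbb E_y\sum_j\int U_j^2\lambda_{yj}\,dt.$$
Subtracting (2) from (4) gives
$$\hat L_{kk'}-L_{kk'}=\epsilon_p+\sum_j\int(\hat w_j-w_j)(dN_j-\lambda_{kj}dt)+\sum_j\int(\hat d_j^2\hat\chi_j-d_j^2\chi_j)\,dt-\int\rho_\beta\,dt.$$
Here $\hat\chi_j,\chi_j$ are the values of $\chi$ in (4) and (2), and $\epsilon_p$ is the error on the prior log-odds. It satisfies $\mathbb E\mathbf 1_\Omega|\epsilon_p|\lesssim n^{-1/2}$.

Since $\varphi$ and $\chi$ are bounded and Lipschitz,
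$$|\hat w_j-w_j|\lesssim U_j,\qquad |\hat d_j^2\hat\chi_j-d_j^2\chi_j|\lesssim(|d_j|+|\hat d_j|)U_j.$$
Also $dN_j-\lambda_{kj}dt=d\tilde N_j-\mathbf 1_{y=k'}d_jdt$. The martingale part has $L^2$ norm at most $C\mathcal U$. By Hölder's inequality and (10), $\|\sum_j\int(|d_j|+|\hat d_j|)U_j\|_{3/2}\lesssim D\mathcal U$. Lemma A.4 now yields
$$\mathbb E_y|\sigma(\hat L_{kk'})-\sigma(L_{kk'})|\lesssim|\epsilon_p|+\frac{\mathcal U}D+\frac1{D^2}\Big\|\int\rho_\beta\,dt\Big\|_{3/2}.\tag{12}$$

**Third step: the three versions.** In Versions 1 and 3, Hölder's inequality and Lemmas A.1, A.2 and B.2 give
$$\mathcal U^2\lesssim D^2r\tau^2+D\tau\sum_{j\in J}|\delta_j|_1^2\big(|e_{kj}|_1+|e_{k'j}|_1\big).$$
Since $|\delta_j|_1\le2B$, the last sum is at most $C(r+s)\tau$. By part 3 of Lemma A.2, it is also at most $C\sum_j|\delta_j|_1\lesssim D\sqrt r$. Hence
$$\mathcal U^2\lesssim D^2\min\{(r+s)\tau^2,\sqrt r\,\tau\}.$$

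For Version 1, (10) and Lemma B.2 give
$$\Big\|\int\rho_\beta\,dt\Big\|_{3/2}\lesssim D\Big(\sum_{j\in J}\|e_{kj}\|_{(y)}^2\Big)^{1/2}\lesssim D^2\sqrt{r+s}\,\tau.$$
For Version 3, Lemma C.2 bounds the same term.

For Version 2, apply Lemma C.1 with the new path held fixed and $z=\bar H(t)$. Taking $x=\mathbf e_j$ for the runs on block 1 gives
$$\mathbb E\mathbf 1_\Omega\mathcal U^2\lesssim\frac\Lambda n\Big(D^2r+\mathbb E_y\int|\tilde H|_2^2\sum_jd_j^2\lambda_{yj}\,dt\Big)\lesssim\frac{D^2(r+M)\Lambda}n.$$
Given the labels, block 3 is independent of $\Omega$ and $\hat w$. Taking $x=\hat w(t)$ for the run on this block gives, by (10),
$$\mathbb E\mathbf 1_\Omega\mathbb E_y\int\rho_\beta^2\,dt\lesssim\frac{D^2M\Lambda}n.$$

The powers of $D$ cancel in (12). Its expectation on $\Omega$ is thus at most a constant times $\sqrt{(r+s)\Lambda/n}$, $\sqrt{(r+M)\Lambda/n}$ and $(r\Lambda/n)^{1/4}$ for Versions 1, 2 and 3 respectively.

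**Fourth step: pairwise coupling.** For probability vectors $\pi,\pi^*$ and any real $x$,
$$\pi_k\pi_{k'}^*-\pi_{k'}\pi_k^*=[\pi_k-x(\pi_k+\pi_{k'})](\pi_k^*+\pi_{k'}^*)-[\pi_k^*-x(\pi_k^*+\pi_{k'}^*)](\pi_k+\pi_{k'}).$$
The sum of the left side over $k'$ is $\pi_k-\pi_k^*$. Taking $x=\sigma(\hat L_{kk'})$ gives
$$|\pi^{(a)}-\pi^*|_1\le2\Phi(\pi^{(a)})+2\Phi(\pi^*)\le4\Phi(\pi^*).$$
The mean of $\Phi(\pi^*)$ over a new path is
$$\sum_{k<k'}\sum_{y\in\{k,k'\}}p_y\,\mathbb E_y|\sigma(\hat L_{kk'})-\sigma(L_{kk'})|.$$
So $\pi^{(1)},\pi^{(2)},\pi^{(3)}$ inherit the three rates of the third step.

**Fifth step: selection.** Condition on $\mathcal D^{(1)}$, and suppose there are $P\ge2$ candidates. Write $d(\pi,\pi')$ for the mean of $|\pi-\pi'|_1$ over a new path. Let $\epsilon$ be the largest deviation of an empirical average in $\mathsf T$ from its mean. Hoeffding's inequality gives $\mathbb E\epsilon\lesssim\sqrt{\log P/n}$.

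Since $\mathbb E[\mathbf e_Y\mid N]=\pi^*(N)$, we have $\mathsf T(a)\le d(\pi^{(a)},\pi^*)+\epsilon$. Testing with the sign of $\hat\pi-\pi^{(a)}$ gives $d(\hat\pi,\pi^{(a)})\le2\mathsf T(a)+2\epsilon$. Therefore
$$\mathbb E\,d(\hat\pi,\pi^*)\le3\min_a\mathbb E\,d(\pi^{(a)},\pi^*)+C\sqrt{\log P/n}.\tag{13}$$
Taking $P=4$ proves the theorem. For Remark 2, $\log P\lesssim\Lambda$. ∎

## Appendix D. Proofs for the lower bounds

### D.1 Reduction

Let $\gamma$ be a small constant with $1/\gamma$ an integer. A word $\omega\in[Q]^R$ selects one item in each of $R$ groups of $Q$ items. We identify it with the set of selected items.

At most $2^RQ^{(1-\gamma)R}$ words share more than $\gamma R$ items with a given word. For $Q\ge Q_0(\gamma)$, a greedy choice thus gives a set $\mathcal W$ with $\log|\mathcal W|\ge(\gamma R/2)\log Q$, in which distinct words share at most $\gamma R$ items. Put
$$\varepsilon^2=c_0\min\{1,R\log Q/n\}.$$
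We choose $\gamma$ first, then $Q_0$ large, and $c_0$ small last.

Below we attach a model to each word, with pairwise divergences at most $C\varepsilon^2$ per observation. Suppose that any fixed decision has loss below $c\varepsilon$ for at most $P_0$ words, where $P_0$ is a constant. By Fano's inequality in its list form, the average probability of such a loss is at most
$$\frac{2nC\varepsilon^2+\log2}{\log(|\mathcal W|/P_0)}\le\frac12.$$
The minimax loss is then at least $c\varepsilon/2$. For the excess risk, the following lemma supplies $P_0$.

**Lemma D.1.** *Let $X_\omega,U_\omega$ be random variables on one probability space. Assume, with constants independent of $\gamma$, that*
$$\|X_\omega-U_\omega\|_1\le C\varepsilon^2,\qquad c\varepsilon\le\|U_\omega\|_2\le\|U_\omega\|_4\le C\varepsilon,\qquad \mathbb EU_\omega U_{\omega'}\le C\gamma\varepsilon^2\quad(\omega\ne\omega').$$
*If $\gamma$ and $\varepsilon$ are small, then any random sign $f$ satisfies $\mathbb E(|X_\omega|-fX_\omega)\ge c'\varepsilon$ for all but a bounded number of words.*

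*Proof.* Hölder's inequality gives $\mathbb E|U_\omega|\ge c_1\varepsilon$. Take $c'=c_1/4$. Each exceptional word satisfies $\mathbb EfU_\omega\ge c_1\varepsilon/2$. If there are $P$ such words, summing over them gives
$$(Pc_1\varepsilon/2)^2\le\Big\|\sum U_\omega\Big\|_2^2\le C\varepsilon^2(P+\gamma P^2).$$
This bounds $P$ when $\gamma$ is small. ∎

In every construction, classes $2,\dots,K$ have the same law and the same prior. Let $f_1,f_2$ be the densities of classes 1 and 2, and put $f=2\cdot\mathbf 1_{g=1}-1$. Then
$$\mathcal R(g)-\mathcal R(g^*)=\frac12\int\big(|p_1f_1-p_2f_2|-f\,(p_1f_1-p_2f_2)\big),\tag{14}$$
where the integral is over paths. Priors are uniform unless stated otherwise. Nodes are either *sources* or *receivers*. In every class, the sources are independent Poisson processes of rate $\mu_0$. For a source $l$, write $H_l^\circ=H_l-\mathbb EH_l$.

### D.2 Proof of Theorem 3, part 1

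We use two families, both with $a=\varepsilon/\sqrt R$.

**Baselines.** Take $R=\min(r,\lfloor M/Q_0\rfloor)$ and $Q=\lfloor M/R\rfloor$. The items are nodes, all nodes are receivers, and there are no edges. All baselines equal $\mu_0$, except that class 1 has baseline $\mu_0+a$ on $\omega$. Here $R\log Q\ge c\,r_0\log(eM/r_0)$.

**Interactions.** Take $u=\lfloor c_2\sqrt{r_1}\rfloor$ with $c_2$ small. If $u=0$, then $r_1$ is bounded and the first family suffices. Otherwise put $R=u^2$ and $Q=\lfloor M/(4u)\rfloor\ge Q_0$. Use $u$ receivers, $u$ disjoint sets of $Q$ sources, and a further set $E$ of $u/\gamma$ sources. All baselines equal $\mu_0$.

For each receiver $j$, the word selects one source in each of the $u$ sets. Call this selection $\omega_j$. In class 1, receiver $j$ has edges of weight $a$ from $\omega_j$. In the other classes, it has edges of weight $\gamma a$ from $E$. In total there are $R(1+1/\gamma)\le r_1$ edges, and $R\log Q\ge c\,r_1\log(eM^2/r_1)$. The means cancel in the difference of the intensities:
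$$d_j^\omega=a\sum_{l\in\omega_j}H_l^\circ-\gamma a\sum_{l\in E}H_l^\circ.$$

In both families, the row sums and Frobenius norms of the adjacency matrices are at most $\varepsilon$. The models belong to $\mathcal P(r,s)$, and (8) gives the divergence bound.

Under $\mathbb P_2$, which does not depend on $\omega$, put
$$X_\omega=\frac{d\mathbb P_1^\omega}{d\mathbb P_2}-1,\qquad U_\omega=\sum_j\int\frac{d_j^\omega}{\lambda_{2j}}\,d\tilde N_j,\qquad V_\omega=\sum_j\int\frac{(d_j^\omega)^2}{\lambda_{2j}}\,dt.$$
Given the sources, the receivers are independent Poisson processes. Conditionally, $\mathbb EX_\omega^2=e^{V_\omega}-1$ and $\mathbb EX_\omega U_\omega=\mathbb EU_\omega^2=V_\omega$. Hence
$$\mathbb E\big[|X_\omega-U_\omega|\ \big|\ \text{sources}\big]\le\min\big\{(e^{V_\omega}-1-V_\omega)^{1/2},\ 2+V_\omega^{1/2}\big\}\le3V_\omega.$$
This gives $\|X_\omega-U_\omega\|_1\lesssim\varepsilon^2$, and (6) gives $\|U_\omega\|_4\lesssim\varepsilon$.

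Finally, $\mathbb EU_\omega U_{\omega'}=\mathbb E\sum_j\int d_j^\omega d_j^{\omega'}/\lambda_{2j}$. The selected sources are independent of $\lambda_{2j}$ and of the sources in $E$. The expectation therefore equals $c_3a^2|\omega\cap\omega'|$, with $c_3\asymp1$, plus a contribution from $E$ in the second family. That contribution lies in $[0,C\gamma\varepsilon^2]$. Lemma D.1 and (14) prove part 1. ∎

### D.3 Proof of Theorem 3, part 2

Take $u=\min(r_0,\lfloor M/2\rfloor)$ receivers. Take $R=\min(r_2,\lfloor M/(2Q_0)\rfloor)$ groups of $Q=\lfloor M/(2R)\rfloor$ sources. Then $R\log Q\ge c\,r_2\log(eM/r_2)$. Set
$$a=\frac\varepsilon{\sqrt{uR}},\qquad b=\frac{b_0}{\sqrt u},\qquad \lambda^\omega=\mu_0+a\sum_{l\in\omega}H_l,$$
where $b_0$ is a small constant fixed before $c_0$. Every receiver has intensity $\lambda^\omega+b$ in class 1, and $\lambda^\omega$ in the other classes. Only $u\le r$ parameters differ.

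The definition of $r_2$ gives $(Ra)^2=\varepsilon^2R/u\le12c_0$, so the models belong to $\mathcal P(r,M^2)$. Since $\|\lambda^{\omega'}(t)-\lambda^\omega(t)\|_p\lesssim a\sqrt R$, (8) gives the divergence bound.

Let $N^+$ be the sum of the receivers. Then $\pi_1^\omega=\sigma(L_\omega-\log(K-1))$, where
$$L_\omega=\int\log(1+b/\lambda^\omega)\,dN^+-ubT.$$
Work under $\mathbb P_2^\omega$. We have $\|L_\omega\|_2\lesssim\sqrt u\,b+ub^2\lesssim1$. For $\omega'\ne\omega$, the mean value theorem gives
$$L_\omega-L_{\omega'}=\int\frac{b(\lambda^{\omega'}-\lambda^\omega)}{x(x+b)}\,dN^+,$$
with $x(t)$ between $\lambda^\omega(t)$ and $\lambda^{\omega'}(t)$. Thus $\|L_\omega-L_{\omega'}\|_2\lesssim uba\sqrt R=b_0\varepsilon$.

The variable $\int(\lambda^{\omega'}-\lambda^\omega)dt$ is $a$ times a signed sum of between $R$ and $2R$ independent copies of $\int H_l^\circ dt$. Comparing its second and fourth moments shows that its $L^1$ norm is at least $ca\sqrt R$. Moreover,
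$$\Big\|\frac{\lambda^\omega}{x(x+b)}-\frac1{\mu_0}\Big\|_2\lesssim b+Ra.$$
Conditioning on the sources and using Jensen's inequality gives
$$\|L_\omega-L_{\omega'}\|_1\ge uba\sqrt R\,\big(c-C(b+Ra)\big)\ge c'b_0\varepsilon.$$

By the Paley–Zygmund and Markov inequalities, there is an event of probability at least $c_4$ on which $|L_\omega-L_{\omega'}|\ge c\varepsilon$ and $|L_\omega|\le C$. On this event, $|\pi_1^\omega-\pi_1^{\omega'}|\ge c\varepsilon$. By Pinsker's inequality, the total variation distance between $\mathbb P_2^\omega$ and $\mathbb P_2^{\omega'}$ is at most $C\varepsilon\le c_4/2$. For any fixed function $\pi$, the sum of its losses under $\omega$ and $\omega'$ is therefore at least
$$\frac1K\int|\pi_1^\omega-\pi_1^{\omega'}|\,d(\mathbb P_2^\omega\wedge\mathbb P_2^{\omega'})\ge c\varepsilon.$$
The reduction applies with $P_0=1$. ∎

### D.4 Proof of Theorem 3, part 3

Use the preceding family with $u=1$. On $[T_0,T]$, the mean $\mathbb E\lambda^\omega(t)=\lambda_*$ depends on neither $t$ nor $\omega$. Choose $p_2=\dots=p_K$ and
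$$p_1(\lambda_*+b)e^{-bT}=p_2\lambda_*.$$
For small $b_0$, these priors satisfy Assumption 1.

The integrand in (14) is nonnegative. Restrict it to paths on which the receiver has exactly one event, at a time $t\in[T_0,T]$. With respect to the law of the sources times $dt$,
$$p_1f_1-p_2f_2=\frac{p_2b}{\lambda_*+b}\,X_\omega,\qquad X_\omega=-e^{-\int\lambda^\omega}\,a\sum_{l\in\omega}H_l^\circ(t).$$
Let $t$ be uniform on $[T_0,T]$, and put
$$U_\omega=-e^{-\mathbb E\int\lambda^\omega}\,a\sum_{l\in\omega}H_l^\circ(t).$$
Since $e^{-x}$ is $1$-Lipschitz on $\mathbb R_+$, the Cauchy–Schwarz inequality gives $\|X_\omega-U_\omega\|_1\lesssim\varepsilon^2$. Given $t$, the variables $H_l^\circ(t)$ are independent and centered, with variance $\mu_0\int_0^{T_0}h^2>0$ and bounded fourth moment. The remaining conditions of Lemma D.1 follow, and the reduction proves part 3. ∎
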